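# Worst-case Wasserstein robustness and sample complexity of stationary equilibria in general-sum Lipschitz Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein distance is a natural measure of model error when the state space has a geometry. Under standard Lipschitz conditions, an error $\delta$ in this distance costs only $O(\delta)$ in Markov decision processes and zero-sum games. For general-sum games, the known bound also requires regularity of the equilibrium itself.

We ask what holds under assumptions on the model alone. We consider stationary strategies in discounted games on compact subsets of $[0,1]^d$, with finitely many actions, Lipschitz rewards, Wasserstein-Lipschitz transitions and bounded transition densities. All these parameters are held fixed. We construct two-player games on $[0,1]$, at distance at most $\delta$, that share no $\alpha$-approximate equilibrium for $\alpha=c/\sqrt{\log(1/\delta)}$. We also show that every algorithm needs $\exp(\Omega(\alpha^{-2}))$ calls to a generative model in the worst case. Both bounds hold for every discount factor and for arbitrarily small Lipschitz constants, even if equilibrium is required only for a uniformly random initial state. We prove upper bounds that match them up to a factor $(\log\log(1/\delta))^{3/2}$ and a factor $\log^3(1/\alpha)$ in the exponent, respectively.

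## 1 Introduction

A model-based method for a Markov game estimates the dynamics and then solves the estimated game. Its guarantees rest on a robustness theorem, which says how far the computed profile can be from a Markov perfect equilibrium (MPE) of the true game.

**Robustness in the Wasserstein distance.** Subramanian, Sinha and Mahajan (2023) prove such a theorem for finite general-sum games and any integral probability metric. Suppose the rewards are $L_r$-Lipschitz, the transitions are $L_P$-Lipschitz in the Wasserstein distance, and the discount factor satisfies $\gamma L_P<1$. For reward error $\varepsilon$ and transition error $\delta$, their Corollary 2 bounds the loss of an exact MPE of the model by
$$\alpha\le 2\Bigl(\varepsilon+\frac{\gamma L_r\delta}{1-\gamma L_P}\Bigr).\tag{1}$$
That corollary also restricts the Lipschitz constants of the equilibrium strategies. These constants do not appear in (1), and the remark after the corollary applies the bound without the restriction.

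It is therefore natural to hope that (1) holds in general, at least for a well-chosen approximate equilibrium. The number of states in the sample complexity could then be replaced by a polynomial in $1/\alpha$ on low-dimensional state spaces.

**Limits of robustness and learning.** We show that this hope fails by an exponential margin, and we find the correct order for games with bounded transition densities. In the worst case, the best possible choice of stationary profile loses $\tilde\Theta(1/\sqrt{\log(1/\delta)})$. Learning an $\alpha$-MPE takes $\exp(\tilde\Theta(\alpha^{-2}))$ samples. Here $\tilde\Theta$ hides powers of the logarithm of its argument, and the parameters of the class are fixed.

The lower bounds use two players on the unit interval, with nearly uniform transitions that only one player controls. They also apply to finite games. On $S$ equally spaced states, reaching accuracy $c/\sqrt{\log S}$ can require $\Omega(S)$ calls, although the game is Lipschitz.

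**Other approximation results.** For decision processes and zero-sum games, Lipschitz models lead to Lipschitz value functions and hence to Wasserstein bounds (Hinderer, 2005; Dufour and Prieto-Rumeau, 2019). For general-sum games, Whitt (1980) obtains approximate equilibria under total variation continuity, and Nowak (1985) under a density assumption. Without such assumptions, stationary approximate equilibria need not exist (Levy, 2013).

The closest recent result is by Saldi, Arslan and Yüksel (2024), who prove that quantized models yield approximate equilibria under setwise continuity. The games studied here are setwise continuous, so our lower bound limits how fast such schemes can converge (Remark 2). We know of no earlier rate or lower bound for this class.

**Sources of the techniques.** The map in Sec. 4.2 is a version of the Lipschitz maps without approximate fixed points of Lin and Sternfeld (1985). It follows a path in the manner of Hirsch, Papadimitriou and Vavasis (1989).

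Simulating circuits by Markov games is familiar from computational hardness proofs (Daskalakis, Golowich and Zhang, 2023; Jin, Muthukumar and Sidford, 2023; Farina et al., 2026). Our second player is an imitator in the sense of McLennan and Tourky (2010). The transition densities are Riesz products (Zygmund, 1959).

The upper bound uses an energy argument like that of the weak regularity lemma (Frieze and Kannan, 1999), where a bound exponential in the inverse squared accuracy is also necessary (Conlon and Fox, 2012).

**Organization.** Sec. 2 gives the model and the results. Sec. 3 collects background facts, Sec. 4 proves the results, and Sec. 5 concludes. Two lemmas are proved in the appendices.

**Notation.** We write $a^+=\max(a,0)$ and $\nu H=\int H\,d\nu$. For vectors, $|x|$ is the Euclidean norm, $x\odot y$ is the coordinatewise product, and $\mathrm{cl}_M(x)$ clips each coordinate to $[-M,M]$. For functions, $\|\cdot\|_q$ is the $L^q$ norm. The Wasserstein distance is $W(\nu,\nu')=\sup\{|\nu H-\nu'H|:\mathrm{Lip}(H)\le1\}$. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the class of games.

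## 2 System model, robustness, and sample complexity

### 2.1 Lipschitz games

A game is a tuple $\mathscr G=\langle\mathcal N,\mathcal S,(\mathcal A^i)_{i\in\mathcal N},\mathsf P,(r^i)_{i\in\mathcal N},\gamma\rangle$, where:

- $\mathcal N$ is a finite set of players.
- $\mathcal S\subseteq[0,1]^d$ is a compact, possibly finite, state space with the sup-norm metric.
- $\mathcal A^i$ is a finite action set, and $\mathcal A=\prod_i\mathcal A^i$.
- $\mathsf P$ is a Borel kernel, and $\mathsf P_{s,a}$ is the law of the next state.
- $r^i:\mathcal S\times\mathcal A\to[-1,1]$ is a Borel reward function.
- $\gamma\in(0,1)$ is the discount factor.

A *strategy* is a Borel map $\pi^i$ from states to distributions on $\mathcal A^i$. All strategies in this paper are thus stationary and Markov. For a profile $\pi$, define
$$V^i_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Bigl[\sum_{t\ge0}\gamma^tr^i(S_t,A_t)\Bigm|S_0=s\Bigr],\qquad \mathrm{gap}^i_\pi(s)=\sup_{\tilde\pi^i}V^i_{(\tilde\pi^i,\pi^{-i})}(s)-V^i_\pi(s).$$

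**Definition 1.** A profile $\pi$ is an *$\alpha$-MPE* if $\mathrm{gap}^i_\pi(s)\le\alpha$ for all $i$ and $s$. When $\mathcal S$ is $[0,1]$ or finite, $\pi$ is an *$\alpha$-MPE on average* if each $\mathrm{gap}^i_\pi$ has mean at most $\alpha$ under the uniform distribution.

Our upper bounds produce an $\alpha$-MPE. Our lower bounds apply even to the weaker average notion.

**Definition 2.** A game is *$(L_r,L_P,B)$-regular* if there is a probability measure $\mu$ on $\mathcal S$ such that, for all $i,s,s',a$,
$$|r^i(s,a)-r^i(s',a)|\le L_r\|s-s'\|_\infty,\qquad W(\mathsf P_{s,a},\mathsf P_{s',a})\le L_P\|s-s'\|_\infty,\qquad \mathsf P_{s,a}\le B\mu .$$

### 2.2 Robustness to model approximation

**Definition 3.** Let $\widehat{\mathscr G}$ and $\mathscr G$ differ only in rewards and transitions. Then $\widehat{\mathscr G}$ is an *$(\varepsilon,\delta)$-approximation* of $\mathscr G$ if $|r^i(s,a)-\hat r^i(s,a)|\le\varepsilon$ and $W(\mathsf P_{s,a},\widehat{\mathsf P}_{s,a})\le\delta$ for all $i,s,a$.

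**Theorem 1 (Robustness, lower bound).** *There is an absolute constant $A_0$ with the following property. Fix $\gamma\in(0,1)$, $L_r,L_P>0$ and $B>1$. For every sufficiently small $\delta$, there are two $(L_r,L_P,B)$-regular two-player games on $[0,1]$, with $A_0$ actions per player, such that:*

1. *each is a $(0,\delta)$-approximation of the other;*
2. *no profile is an $\alpha$-MPE on average of both, where $\alpha=c/\sqrt{\log(1/\delta)}$.*

**Theorem 2 (Robustness, upper bound).** *Fix $d,|\mathcal A|,\gamma,L_r,L_P,B$, and let $\delta$ be sufficiently small. Every $(L_r,L_P,B)$-regular game $\widehat{\mathscr G}$ has a profile $\hat\pi$ with the following property. Whenever $\widehat{\mathscr G}$ is an $(\varepsilon,\delta)$-approximation of a game $\mathscr G$, regular or not, $\hat\pi$ is an $\alpha$-MPE of $\mathscr G$ with*
$$\alpha=2\varepsilon+C\,\frac{(\log\log(1/\delta))^{3/2}}{\sqrt{\log(1/\delta)}} .$$

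### 2.3 Learning from a generative model

Now suppose the learner knows the regularity constants and every component of the game except $\mathsf P$. A call to the generative model at $(s,a)$ returns an independent sample from $\mathsf P_{s,a}$. The learner may randomize, may choose its calls adaptively, and has unlimited computing power.

**Theorem 3 (Sample complexity, lower bound).** *Fix the parameters of Theorem 1. For every sufficiently small $\alpha$, there is a finite family of $(L_r,L_P,B)$-regular two-player games on $[0,1]$, with common rewards and $A_0$ actions per player, with the following property. An algorithm that makes at most $\exp(c/\alpha^2)$ calls returns an $\alpha$-MPE on average with probability less than $1/2$ on some game of the family. This holds even if each call reveals the whole distribution $\mathsf P_{s,a}$.*

**Theorem 4 (Sample complexity, upper bound).** *Fix the parameters of Theorem 2, and let $\alpha,p\in(0,1/2)$. There is an algorithm that makes at most*
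$$\exp\bigl(C\alpha^{-2}\log^3(1/\alpha)\bigr)\log(1/p)$$
*nonadaptive calls and, for every $(L_r,L_P,B)$-regular game, returns an $\alpha$-MPE with probability at least $1-p$.*

The lower bounds do not depend on having a continuum of states.

**Corollary 1 (Finite games).** *Fix the parameters of Theorem 1. Let $S$ be sufficiently large, $\mathcal S=\{(n-\frac12)/S:1\le n\le S\}$, and $\alpha=c/\sqrt{\log S}$. There is a family of $(L_r,L_P,B)$-regular two-player games on $\mathcal S$, with common rewards and $A_0$ actions per player, such that:*

1. *two of them are $(0,C/S)$-approximations of each other and share no $\alpha$-MPE on average;*
2. *finding an $\alpha$-MPE on average with probability at least $1/2$ in each of them requires at least $cS$ calls, even if calls reveal whole distributions.*

See Sec. 4 for the proofs.

### 2.4 Discussion of the results

**Comparison with zero-sum games.** Consider a two-player zero-sum Lipschitz game with $\gamma L_P<1$. The value of a matrix game is 1-Lipschitz in the sup norm of its entries. Hence the Shapley operator preserves the bound $\mathrm{Lip}(V)\le(1-\gamma)L_r/(1-\gamma L_P)$, and Lemma 1(a) below gives (1) for every exact MPE. With $\delta$ of order $\alpha$, the estimator in the proof of Theorem 4 then needs only polynomially many calls. Theorem 3 therefore separates general-sum from zero-sum games exponentially within the same model class.

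**Remark 1.** Theorem 1 covers every way of selecting or regularizing a stationary profile. It also allows $\gamma L_P$ to be arbitrarily small, while Theorem 2 does not need $\gamma L_P<1$. So that condition has no effect on the worst-case order for regular general-sum games, up to the $\log\log$ factor. The lower bounds are asymptotic: $A_0$ is large and $c$ is small, and we have not optimized them.

## 3 Background on Bellman operators and lacunary series

The facts in this section are standard.

### 3.1 Bellman operators

Fix a profile $\pi$ and a player $i$. For a bounded function $H$, let
$$Q_H(s,a)=(1-\gamma)r^i(s,a)+\gamma\,\mathsf P_{s,a}H .$$
Let $\mathcal B_\pi H(s)$ be the mean of $Q_H(s,a)$ under $a\sim\pi(s)$. Let $\mathcal B_*H(s)$ be the maximum over $a^i$ of its mean under $a^{-i}\sim\pi^{-i}(s)$. Both operators are monotone $\gamma$-contractions. Their fixed points are $V^i_\pi$ and $V^i_\pi+\mathrm{gap}^i_\pi$, respectively.

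**Lemma 1.**

(a) *If $\mathcal B_*H\le H+\sigma$ and $\mathcal B_\pi H\ge H-\sigma$ for a constant $\sigma\ge0$, then $\mathrm{gap}^i_\pi\le2\sigma/(1-\gamma)$.*

(b) *$\mathrm{gap}^i_\pi\ge\mathcal B_*V^i_\pi-V^i_\pi\ge0$.*

(c) *Suppose the rewards of two games differ by at most $\sigma$, and their transition densities differ by at most $\sigma$ in $L^1$. Then the gaps of any profile differ by at most $2\sigma/(1-\gamma)$.*

*Proof.* For (a), iterate the two inequalities. For (b), apply $\mathcal B_*$ to $V^i_\pi+\mathrm{gap}^i_\pi\ge V^i_\pi$ and use $\mathcal B_*\ge\mathcal B_\pi$. For (c), the sup distance $z$ between the two value functions of any profile satisfies $z\le\sigma+\gamma z$. ∎

### 3.2 Lacunary series

For $t\in[0,1]$, let $\phi_n(t)=\sqrt2\cos(2\pi nt)$. For $x\in\mathbb R^J$, write
$$[x]=\sum_{j=1}^Jx_j\,\phi_{4^j}.$$
For a scalar $z$, let $[z]$ be the constant function $z$.

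**Lemma 2.**

(a) *Let $n_j$ be positive integers with $n_{j+1}=4n_j$. The products $\Phi_T=\prod_{j\in T}\phi_{n_j}$ are orthonormal cosine polynomials with pairwise disjoint sets of frequencies. If $T\neq\emptyset$, every frequency of $\Phi_T$ is at least $\frac23n_{\max T}$.*

(b) *For each $q<\infty$, $\|[x]\|_q\le C_q|x|$, where $C_q$ does not depend on $J$.*

(c) *$\int[x][y]=\langle x,y\rangle$ and $\langle[x][y],\phi_{2\cdot4^j}\rangle=x_jy_j/\sqrt2$.*

*Proof.* (a) The product $\Phi_T$ is $2^{-|T|/2}$ times the sum of the exponentials with frequencies $\sum_{j\in T}\pm n_j$. These signed sums are distinct over all choices of $T$ and signs. Also $\sum_{i<j}n_i\le n_j/3$.

(b) Convexity gives $e^{a\cos\theta}\le\cosh a+\cos\theta\sinh a$. Together with (a), this gives $\int e^{a[x]}\le\prod_j\cosh(\sqrt2ax_j)\le e^{a^2|x|^2}$ for all real $a$, which bounds all moments.

(c) We have $\phi_n^2=1+\phi_{2n}/\sqrt2$. The cross terms have frequencies $4^i\pm4^l$ with $i>l$, and none of these equals $0$ or $2\cdot4^j$. ∎

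## 4 Proof of the main results

### 4.1 Road map of the proof

A Wasserstein-Lipschitz kernel can turn an oscillation of frequency $4^j$ in the continuation value into an oscillation of frequency $4^{j+1}$ in the current incentives. A bounded density can do this for $J$ frequencies at once, each with strength $J^{-1/2}$. In a general-sum game, such a weak incentive can still change payoffs by a constant.

We use this to force every equilibrium of accuracy $c/\sqrt J$ to have a component of constant size at frequency $4^J$. A Wasserstein perturbation of size $4^{-J}$ can then reverse the incentives.

The main difficulty is that an approximate equilibrium could spread thinly over many frequencies and fade out before reaching $4^J$. Sec. 4.2 gives a map whose approximate fixed points cannot do this. Secs. 4.3–4.5 implement the map by a game whose number of actions does not depend on $J$.

The upper bound in Sec. 4.7 reverses the count: a bounded density cannot have strength $\alpha$ at many more than $\alpha^{-2}$ scales.

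### 4.2 A map whose approximate fixed points reach the last coordinate

Let $J\ge3$ and $\eta=1/100$. For $x\in\mathbb R^J$, define
$$h_j(x)=x_j-\Bigl(\sum_{|i-j|\ge2}x_i^2\Bigr)^{1/2},\qquad b_j=(h_j(x)-\eta)^+,\qquad\rho=\sum_jb_j .$$
The vector $b$ is supported on at most two adjacent indices. Indeed, $b_i,b_j>0$ with $|i-j|\ge2$ would give both $x_i>|x_j|$ and $x_j>|x_i|$.

Let $U$ be the upward shift, with $Ue_j=e_{j+1}$ and $Ue_J=0$. Let $D$ be the downward shift, with $De_j=e_{j-1}$ and $De_1=e_1$.

Let $\omega_0,\dots,\omega_3$ be the continuous functions on $[0,\infty)$ that satisfy $\omega_l(n/10)=\mathbb 1\{l=n\}$ for $n=0,\dots,3$, are linear between these points, and are constant after $3/10$. Define
$$F(x)=\omega_0(\rho)\,e_1+\frac{\omega_1(\rho)}{\rho}Db+\frac{\omega_2(\rho)}{\rho}b+\frac{\omega_3(\rho)}{\rho}Ub ,\tag{2}$$
where the quotients are extended continuously to $\rho=0$. The entries of $F(x)$ are nonnegative and sum to at most one.

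**Lemma 3.** *If $|x-F(x)|\le\eta$, then $x_J>\eta$.*

*Proof.* Suppose $x_J\le\eta$, so that $b_J=0$. Let $y=F(x)$. Since $b_j>0$ implies $x_j>\eta$, and since $h_j$ is 2-Lipschitz,
$$b_j>0\ \Rightarrow\ y_j>0,\qquad\qquad b_j\ge h_j(y)-3\eta .\tag{3}$$

*Case $\rho\ge3/10$.* Here $y=Ub/\rho$. It vanishes at the smallest index in the support of $b$, which contradicts (3).

*Case $\rho\le1/10$.* Here $y=(1-10\rho)e_1+10Db$. If the largest index in the support of $b$ were at least 2, then $y$ would vanish there. So $b=\rho e_1$ and $y=e_1$. Now (3) gives $\rho\ge1-3\eta$, a contradiction.

*Case $1/10<\rho<3/10$.* Here $y$ is a convex combination of $b/\rho$ and one of its two shifts. Since $b_J=0$, it is a probability vector on three consecutive indices, with masses $(y_-,y_0,y_+)$. Either an outer mass is zero, or the outer masses are $(1-a)(1-\theta)$ and $a\theta$ for some $a,\theta\in[0,1]$. In both cases $y_-y_+\le1/16$, so $\min(y_-,y_+)\le1/4$.

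The value of $h_j(y)$ is $y_0$ at the middle index and $|y_+-y_-|$ at the heavier outer index. These two values sum to $1-2\min(y_-,y_+)\ge1/2$. By (3), $\rho\ge1/2-6\eta>3/10$, a contradiction. ∎

### 4.3 Computing the map with a circuit of bounded size

We use five operators on $L^2[0,1]$, called *wires*. The first, $K_0$, replaces a function by its mean. The others have the form $Kf=\sum_j\langle f,\phi_{n_j}\rangle\phi_{m_j}$:

| Wire | $n_j$ | $m_j$ | Range of $j$ |
|---|---|---|---|
| $K_=$ | $4^j$ | $4^j$ | $1\le j\le J$ |
| $K_+$ | $4^j$ | $4^{j+1}$ | $1\le j<J$ |
| $K_-$ | $4^j$ | $4^{j-1}$ | $1<j\le J$ |
| $K_\odot$ | $2\cdot4^j$ | $4^j$ | $1\le j\le J$ |

Each wire has norm at most one. A *circuit* with $m$ gates maps an input function $f_0$ to the functions
$$f_g(t)=\psi_g\bigl(t,\,K_{g,1}f_{g_1}(t),\,K_{g,2}f_{g_2}(t)\bigr),\qquad g=1,\dots,m.\tag{4}$$
Here $g_1,g_2<g$, and each $K_{g,l}$ is a wire. Each $\psi_g:[0,1]\times\mathbb R^2\to\mathbb R$ is bounded and Lipschitz, and satisfies $\psi_g(t,u)=\psi_g(t,\mathrm{cl}_M u)$ for some $M$. A circuit specifies only the types of its wires, so the same circuit can be run for every $J$.

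**Lemma 4.** *There is a circuit with $|\psi_m|\le2$ such that, for all $J\ge3$ and all inputs with $\|f_0\|_2\le2$,*
$$\|f_m-[F(x)]\|_2\le\eta/2,\qquad\text{where } x_j=\langle f_0,\phi_{4^j}\rangle .$$

See Appendix A for the proof.

One more operator carries the unknown part of the model. Split $[0,1]$ into $4^J$ equal intervals $I_n$. For a sign vector $\xi\in\{\pm1\}^{4^J}$, define
$$\chi_\xi(t)=\xi_n|\sin(\pi4^Jt)|\ \text{ for }t\in I_n,\qquad K_\xi f=\langle f,\phi_{4^J}\rangle\,\chi_\xi .$$

**Lemma 5.** *Let $\tau=J^{-1/2}$, and let $K$ be a wire or $K_\xi$. There is a function $k$ on $[0,1]^2$ whose integral operator $\mathsf kf(t)=\int k(t,t')f(t')\,dt'$ satisfies the following, with an absolute constant $C_0$:*

(a) *$|k|\le C_0$;*

(b) *$\|\tau^{-1}\mathsf k-K\|_{L^2\to L^2}\le\tau^2$;*

(c) *$\mathrm{Lip}(\mathsf kf)\le C_0\,\mathrm{Lip}(f)$;*

(d) *$k$ is $C_0\tau4^J$-Lipschitz in $t$.*

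*For $K_\xi$ we may take $k(t,t')=\tau\chi_\xi(t)\phi_{4^J}(t')$, and then $\|\mathsf kf\|_\infty\le4^{-J}\mathrm{Lip}(f)$.*

See Appendix B for the proof.

### 4.4 The games $\mathscr G_\xi$

Fix the circuit of Lemma 4. Let $M\ge2$ be a common clipping level. Let $\Lambda\ge1$ bound all $|\psi_g|$ and their Lipschitz constants. Set
$$\zeta=\frac{\eta}{14(3\Lambda)^m},\qquad\lambda=\frac1{2m+3}.$$
These are all absolute constants.

**States.** Place $m+2$ closed intervals of length $\lambda$ in $[0,1]$, separated by $m+1$ open intervals of length $\lambda$. We call the closed intervals *regions*. There is one region for each gate, one *reference* region $\circ$, and one *test* region $*$. Write $(g,t)$ for the point at relative position $t\in[0,1]$ in region $g$. For a function $H$ of the state, write $H_g(t)=H((g,t))$.

We feed the output of the circuit back to its input by reading the index $0$ as $m$. Let $k_{g,l}$ be the function that Lemma 5 assigns to $K_{g,l}$.

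The test region has $\psi_*=0$. Its first input is region $m$, read through $K_\xi$, and its second kernel is zero. The reference region has $\psi_\circ=0$ and two zero kernels.

**Actions.** Take a finite subset of $[-M,M]$ that contains $\pm M$ and has spacing at most $\zeta$. Let $\mathcal U$ be its Cartesian square, and put $A_0=|\mathcal U|$. Player 1 chooses $u\in\mathcal U$ and player 2 chooses $v\in\mathcal U$.

**Transitions.** Let $\kappa\in(0,1)$ be a small constant. From state $(g,t)$, the next state has density $1$ outside the regions. At the point $(g',t')$ it has density
$$1+\kappa\sum_{l=1}^2u_l\,k_{g,l}(t,t')\bigl(\mathbb 1\{g'=g_l\}-\mathbb 1\{g'=\circ\}\bigr).$$
Equivalently,
$$\mathsf P_{(g,t),u}H=\int_0^1H+\kappa\lambda\sum_{l=1}^2u_l\,\mathsf k_{g,l}(H_{g_l}-H_\circ)(t).\tag{5}$$

**Rewards.** With $\beta=\gamma\kappa^2\lambda\tau$, the rewards at $(g,t)$ are
$$r^1=\kappa\,\psi_g(t,v)-\tfrac\beta2|u|^2,\qquad r^2=-\kappa|u-v|^2 .$$
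For current states between two regions, interpolate the rewards and the transition laws linearly.

**Lemma 6.** *There is $\kappa$, depending only on $(L_r,L_P,B)$, such that every $\mathscr G_\xi$ is $(L_r,L_P,B)$-regular. Any two of these games are $(0,4^{-J})$-approximations of each other. Each distribution $\mathsf P_{s,u}$ depends on at most one coordinate of $\xi$, and that coordinate is determined by $s$.*

*Proof.* The implied constants in this proof are absolute. By (5) and Lemma 5(a), the densities integrate to one and equal $1+O(\kappa)$. The rewards and their Lipschitz constants are $O(\kappa)$.

If $\mathrm{Lip}(H)\le1$, then $\mathrm{Lip}(H_{g_l}-H_\circ)\le2\lambda$. So (5) and Lemma 5(c) show that $s\mapsto\mathsf P_{s,u}H$ is $O(\kappa)$-Lipschitz on each region. Between regions the same holds, because the density changes by $O(\kappa)$ over a distance $\lambda$. A small $\kappa$ therefore gives regularity.

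The last claim of Lemma 5 bounds the distance between two games by $O(\kappa4^{-J})$. Finally, $\xi$ enters only through $\chi_\xi(t)$ in the test region, and $\chi_\xi(0)=\chi_\xi(1)=0$. ∎

### 4.5 Every approximate equilibrium reveals $\xi$

Given a profile $\pi$, let $\bar u(t)$ be the mean of $u_1$ at the test state $(*,t)$. Let $\hat\xi_n(\pi)$ be the sign of $\int_{I_n}\bar u(t)|\sin(\pi4^Jt)|\,dt$, with ties resolved as $+1$. This rule does not use $\xi$. Put
$$\alpha_J=(1-\gamma)\beta\lambda\zeta^2=c_0/\sqrt J,$$
where $c_0>0$ does not depend on $J$.

**Proposition 1.** *Let $J$ be sufficiently large. If $\pi$ is an $\alpha_J$-MPE on average of $\mathscr G_\xi$, then $\hat\xi(\pi)$ and $\xi$ differ in at most one tenth of their coordinates.*

*Proof.* Let $V=V^1_\pi$. Let $\mathbb E$ denote expectation over the actions at state $(g,t)$, and define $f_g(t)=\mathbb E\,\psi_g(t,v)$.

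*Step 1: the value function contains the $f_g$.* By (5), the Bellman equation for $V$ reads
$$V_g=(1-\gamma)\bigl(\kappa f_g-\tfrac\beta2\mathbb E|u|^2\bigr)+\gamma\int_0^1V+\gamma\kappa\lambda\sum_l\mathbb E[u_l]\,\mathsf k_{g,l}(V_{g_l}-V_\circ).$$
We have $|V|\le1$, $\beta\le\tau$, $\|\mathsf k_{g,l}\|\le2\tau$ and $f_\circ=0$. Therefore
$$\|V_g-V_\circ-(1-\gamma)\kappa f_g\|_2\le C\tau .$$
Fix a region $g$ and define $q=(q_1,q_2)$ by
$$q_l=\frac{\mathsf k_{g,l}(V_{g_l}-V_\circ)}{(1-\gamma)\kappa\tau}.$$
Lemma 5(b) then gives
$$\|q_l-K_{g,l}f_{g_l}\|_2\le C\tau\le\zeta/2\tag{6}$$
for large $J$.

*Step 2: both players play close to $q$.* The part of player 1's function $Q_V$ that depends on $u$ is
$$(1-\gamma)\beta\bigl(\langle u,q\rangle-\tfrac12|u|^2\bigr).$$
Let $\bar q=\mathrm{cl}_Mq$, and let $u^*$ be a nearest point of $\mathcal U$ to $\bar q$. Every $u\in\mathcal U$ satisfies $|u-q|^2\ge|u-\bar q|^2+|\bar q-q|^2$. Equality holds for $u^*$, because $u^*$ agrees with $\bar q$ in the clipped coordinates.

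Applying Lemma 1(b) to the deviation $u^*$ gives
$$\mathrm{gap}^1_\pi((g,t))\ge\tfrac12(1-\gamma)\beta\bigl(\mathbb E|u-\bar q|^2-\zeta^2\bigr).$$
Player 2 does not affect the transitions, so the deviation $v=u^*$ gives
$$\mathrm{gap}^2_\pi((g,t))\ge(1-\gamma)\kappa\bigl(\mathbb E|u-v|^2-\mathbb E|u-u^*|^2\bigr).$$

Write $\|X\|^2=\int_0^1\mathbb E|X|^2dt$. Gaps are nonnegative, so each of the two gaps has integral at most $\alpha_J/\lambda$ over $t$. The first inequality gives $\|u-\bar q\|\le2\zeta$, and hence $\|u-u^*\|\le3\zeta$. Since $\beta\le\kappa$, the second gives $\|u-v\|\le4\zeta$. Thus
$$\|u-\bar q\|\le2\zeta,\qquad\|v-\bar q\|\le6\zeta .\tag{7}$$

*Step 3: the output is an approximate fixed point.* Since $\psi_g(t,\bar q)=\psi_g(t,q)$, the bounds (6) and (7) show that the functions $f_g$, with $f_0=f_m$, satisfy each equation (4) up to an $L^2$ error of $7\Lambda\zeta$.

Let $f^*_g$ be the exact values of the circuit on the input $f_m$, and let $z_g=\max_{g'\le g}\|f_{g'}-f^*_{g'}\|_2$. Then $z_0=0$ and $z_g\le7\Lambda\zeta+2\Lambda z_{g-1}$. Hence $z_m\le7\zeta(3\Lambda)^m=\eta/2$.

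Since $|f_m|\le2$, Lemma 4 gives $\|f_m-[F(x)]\|_2\le\eta$, where $x_j=\langle f_m,\phi_{4^j}\rangle$. By Bessel's inequality, $|x-F(x)|\le\eta$. Lemma 3 now gives $x_J>\eta$.

*Step 4: the test region.* Here $K_\xi f_m=x_J\chi_\xi$, which takes values in $[-M,M]$. So (6) and (7) give $\|\bar u-x_J\chi_\xi\|_2\le3\zeta$.

If $\hat\xi_n\ne\xi_n$, then $\int_{I_n}\bar u\chi_\xi\le0$, and hence $\int_{I_n}(\bar u-x_J\chi_\xi)^2\ge\eta^24^{-J}/2$. The fraction of such $n$ is therefore at most $18\zeta^2/\eta^2<1/10$. ∎

**Remark 2.** Proposition 1 also limits quantization when the model is known. Let the signs of $\xi$ alternate, and group the intervals $I_n$ into consecutive pairs. A profile that is constant on a pair gets one of its two signs wrong. So an $\alpha_J$-MPE on average that is piecewise constant on intervals has at least $\frac25 4^J=\exp(\Omega(\alpha_J^{-2}))$ pieces.

### 4.6 Proofs of Theorem 1, Theorem 3 and Corollary 1

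**Theorem 1.** Take $J=\lceil\log_4(1/\delta)\rceil$ and the games $\mathscr G_\xi$ and $\mathscr G_{-\xi}$. Lemma 6 gives the first claim. No sign vector agrees with both $\xi$ and $-\xi$ in nine tenths of the coordinates, so Proposition 1 gives the second. ∎

**Theorem 3.** Take $J=\lfloor c_0^2/\alpha^2\rfloor$, so that $\alpha\le\alpha_J$, and draw $\xi$ uniformly. By Lemma 6, each call can be answered by revealing one sign.

After at most $4^J/2$ calls, at least half of the signs are unrevealed. Conditionally on the algorithm's randomness and the revealed signs, they are independent and uniform. By Proposition 1, success requires getting at most one fifth of them wrong. By Hoeffding's inequality, this has probability at most $\exp(-0.09\cdot4^J)<1/2$. The same bound therefore holds for some fixed $\xi$. ∎

**Corollary 1.** Build the games with $L_P/2$ in place of $L_P$. Let $J$ be the largest integer with $4^J\le c_1S$, for a small constant $c_1$. Let $R$ round $[0,1]$ to the nearest point of $\mathcal S$. Define the finite games by restricting the current state to $\mathcal S$ and rounding the next state. Their transition laws are at most $B$ times the uniform law.

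By Lemma 5(d), the transition densities of $\mathscr G_\xi$ at $s$ and $s'$ differ by at most $C\tau4^J|s-s'|$ in $L^1$. A 1-Lipschitz function $H$ on $\mathcal S$ extends to a 1-Lipschitz function on $[0,1]$, and $|H\circ R-H|\le1/S$. So rounding increases the Wasserstein-Lipschitz constant by at most $Cc_1\tau\le L_P/2$. Any two of the finite games are within distance $4^{-J}+1/S\le C/S$.

Lift a profile $\pi$ of the finite game to $\pi\circ R$. Consider the game on $[0,1]$ that uses, at state $s$, the rewards and transitions of $\mathscr G_\xi$ at $R(s)$. Its Bellman operators preserve functions of $R(s)$, so the lifted profile has gaps $\mathrm{gap}^i_\pi\circ R$ there.

By Lemma 1(c), these gaps differ from the gaps in $\mathscr G_\xi$ by at most $Cc_1\tau$, which is at most $\alpha_J/2$ for small $c_1$. Thus an $(\alpha_J/2)$-MPE on average of the finite game lifts to an $\alpha_J$-MPE on average of $\mathscr G_\xi$. The two preceding arguments now apply, with $4^J/2\ge c_1S/8$. ∎

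### 4.7 Aggregating the states of a regular game

**Proposition 2.** *Let $\widehat{\mathscr G}$ be $(L_r,L_P,B)$-regular, let $\sigma\in(0,1/2)$, and put $\delta_\sigma=\exp(-C\sigma^{-2}\log^3(1/\sigma))$. There is a finite Borel partition of $\mathcal S$ into classes of diameter at most $\sigma$ with the following property. If $f$ is constant on classes, $|f|\le1$, $s$ and $s'$ lie in the same class, and $W(\nu,\widehat{\mathsf P}_{s,a})\le\delta_\sigma$, then*
$$|\nu f-\widehat{\mathsf P}_{s',a}f|\le18\sigma .$$

*Proof.* Let $A=|\mathcal A|$ and $L=\max(1,L_P)$. Let $N$ be the least positive integer with $2^{N+1}\sigma^2/N^2\ge AB$, and put $\bar n=N\lceil ABN/\sigma^2\rceil$. Let $\theta$ be the largest reciprocal of an integer such that
$$2\sqrt\theta\,\bigl(2Bd(\bar n+1)+L\bigr)\le\sigma/N .$$
Both $N$ and $\log(1/\theta)$ are $O(\log(1/\sigma))$. So $\delta_\sigma\le\theta^{\bar n+2}$ for a suitable $C$.

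*Step 1: nested grids.* Let $\mathcal D_n$ be the partition of $\mathcal S$ induced by the grid of side $\theta^n$. Translate all grids by one uniformly random vector in $[0,1]^d$. A given point lies within $\theta^{n+1/2}$ of a hyperplane of the $n$th grid with probability at most $2d\sqrt\theta$. We may therefore fix a translation for which each of these boundary layers, for $1\le n\le\bar n+1$, has $\mu$-measure at most $2d(\bar n+1)\sqrt\theta$.

For these $n$, and for $\mathcal D_n$-measurable $H$ with $|H|\le1$, we claim that
$$W(\nu,\widehat{\mathsf P}_{s,a})\le L\theta^{n+1}\quad\Longrightarrow\quad|\nu H-\widehat{\mathsf P}_{s,a}H|\le\sigma/N .\tag{8}$$
To see this, couple the two laws optimally. The two points lie in different cells only if the point drawn from $\widehat{\mathsf P}_{s,a}$ is in the layer, or the points are at least $\theta^{n+1/2}$ apart. These events have probabilities at most $2Bd(\bar n+1)\sqrt\theta$ and $L\sqrt\theta$. This proves (8). In particular, (8) applies to $\nu=\widehat{\mathsf P}_{s',a}$ when $s$ and $s'$ share a cell of $\mathcal D_{n+1}$.

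*Step 2: a block of scales with little energy.* Let $\mathsf E_n$ be conditional expectation given $\mathcal D_n$ under $\mu$, set to zero on null cells. Let $\Delta_n=\mathsf E_n-\mathsf E_{n-1}$. With $\mathsf p_{s,a}=d\widehat{\mathsf P}_{s,a}/d\mu$, define
$$\mathcal E_n(s)=\sum_a\|\Delta_n\mathsf p_{s,a}\|^2_{L^2(\mu)} .$$
By orthogonality, $\sum_{n\ge2}\mathcal E_n(s)\le AB$.

Split the levels $2,\dots,\bar n+1$ into blocks of length $N$. On some block, $\sum_n\mu\mathcal E_n\le\sigma^2/N$. Renumber the levels so that this block is $1,\dots,N$. Step 1 then covers the levels $0,\dots,N$.

Put $w_i=\mu\mathcal E_i+\sigma^2/N^2$. By Cauchy–Schwarz,
$$\sum_{i=1}^N\sqrt{w_i}\le\sqrt2\,\sigma .\tag{9}$$

*Step 3: the partition.* Let $Y_1=\mathcal S$. For $1\le i\le N$, let $Y_{i+1}$ be the union of the cells of $\mathcal D_{i+1}$ on which $\mathcal E_i>2^{i+1}w_i$ at every point. Markov's inequality gives $\mu(Y_{i+1})\le2^{-i-1}$. The choice of $N$ gives $Y_{N+1}=\emptyset$.

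The *depth* of $s$ is the largest $j$ with $s\in Y_j$. Put two states in the same class if they have the same depth $j$ and lie in the same cell of $\mathcal D_j$. The classes are $\mathcal D_N$-measurable and have diameter at most $\theta\le\sigma$.

*Step 4: the estimate.* Let $f$ be as in the statement. The set $\bigcup_{i'\ge i}Y_{i'}$ has measure at most $2^{1-i}$. Outside this set, two points in one cell of $\mathcal D_{i-1}$ belong to the same class. So $f$ agrees there with a $\mathcal D_{i-1}$-measurable function bounded by one, and
$$\|\Delta_if\|_{L^2(\mu)}\le2\cdot2^{(1-i)/2}.$$

Let $s$ have depth $j$, and let $j\le i\le N$. Since $s\notin Y_{i+1}$, its cell of $\mathcal D_{i+1}$ contains a point $\tilde s$ with $\mathcal E_i(\tilde s)\le2^{i+1}w_i$. Using (8) for $\Delta_if/2$,
$$|\widehat{\mathsf P}_{s,a}\Delta_if|\le\bigl|\langle\Delta_i\mathsf p_{\tilde s,a},\Delta_if\rangle_\mu\bigr|+\frac{2\sigma}N\le4\sqrt{w_i}+\frac{2\sigma}N .$$
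We have $f=\mathsf E_{j-1}f+\sum_{i=j}^N\Delta_if$ almost everywhere under $\mu$. Hence (9) gives
$$|\widehat{\mathsf P}_{s,a}(f-\mathsf E_{j-1}f)|\le8\sigma,$$
and the same bound holds at $s'$.

Finally, (8) bounds both $|(\widehat{\mathsf P}_{s,a}-\widehat{\mathsf P}_{s',a})\mathsf E_{j-1}f|$ and $|\nu f-\widehat{\mathsf P}_{s,a}f|$ by $\sigma$. The four bounds sum to $18\sigma$. ∎

### 4.8 Proofs of Theorem 2 and Theorem 4

**Theorem 2.** Choose a representative of each class in Proposition 2. Form the finite game whose states are the classes, using the rewards and class transition probabilities of $\widehat{\mathscr G}$ at the representatives. Every finite discounted game has an MPE (Fink, 1964). Extend any such MPE, and its value function $H$ for player $i$, to be constant on classes. Call the resulting profile $\hat\pi$.

Suppose $\delta\le\delta_\sigma$. By Proposition 2, the function $Q_H$ of $\mathscr G$ differs from that of the finite game by at most $(1-\gamma)(\varepsilon+L_r\sigma)+18\sigma$. In the finite game, $H$ is a fixed point of both Bellman operators. So Lemma 1(a) shows that $\hat\pi$ is an $\alpha$-MPE of $\mathscr G$ with
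$$\alpha=2\varepsilon+2L_r\sigma+\frac{36\sigma}{1-\gamma}.\tag{10}$$
The choice $\sigma=C(\log\log(1/\delta))^{3/2}/\sqrt{\log(1/\delta)}$ ensures $\delta\le\delta_\sigma$. ∎

**Theorem 4.** Choose $\sigma$ so that (10) holds with $\varepsilon=0$, and let $\delta'=\delta_\sigma/(2L_P+4)$. Take a $\delta'$-net of $\mathcal S$ with $n_0\le(1+1/\delta')^d$ points. Sample every action profile at every net point, and round the samples to the net.

By Hoeffding's inequality and a union bound, $\mathrm{poly}(n_0/\delta')\log(1/p)$ calls estimate all the rounded transition probabilities to within $\delta'/n_0$, with probability at least $1-p$. This number of calls is within the stated bound.

Assign to each state the estimate at its nearest net point. On the event above, this estimate is within $(L_P+2)\delta'=\delta_\sigma/2$ of $\mathsf P_{s,a}$ in the Wasserstein distance, for all $(s,a)$.

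Now choose any regular game with the known rewards whose kernel is within $\delta_\sigma/2$ of the estimate. The true game is one candidate. The rounded data have finitely many outcomes, so the choice is measurable. The chosen game is a $(0,\delta_\sigma)$-approximation of the true game, and we return its profile $\hat\pi$. By (10), this is an $\alpha$-MPE. ∎

## 5 Conclusion

For general-sum Lipschitz games with bounded densities, the linear Wasserstein bound (1) cannot be recovered by any choice of stationary profile. With the parameters of the class fixed, the worst-case loss is $1/\sqrt{\log(1/\delta)}$ and the logarithm of the sample complexity is $\alpha^{-2}$, each up to powers of its own logarithm. Polynomial guarantees therefore need further structure, such as zero-sum rewards or transitions that are Lipschitz in total variation.

We have not determined whether the factor $\log^3(1/\alpha)$ in Theorem 4 can be removed, or how the exponent depends on $B$ and on the number of actions.

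## Appendix A. Proof of Lemma 4

Throughout, $J\ge3$ and $\|f_0\|_2\le2$, so $|x|\le2$. The words "bounded" and "uniform" refer to all such pairs $(J,f_0)$.

Call a function $H=H(J,f_0)\in L^2$ *computable* if $\|H\|_2$ is bounded and $H$ is a uniform $L^2$ limit of circuit outputs. The input $f_0$ counts as the output of the empty circuit. Call a vector or scalar $z$ computable if $[z]$ is. Uniform limits of computable quantities are computable.

*Step 1: polynomials.* Let $H_1,H_2$ be computable, let $K,K'$ be wires, and let $R$ be a fixed polynomial in two variables. We claim that $R(KH_1,K'H_2)$ is computable.

By Lemma 2(b), $X=(KH_1,K'H_2)$ has bounded moments of every order. The difference $R(X)-R(\mathrm{cl}_MX)$ vanishes unless $|X|>M$. It is bounded by a polynomial in $|X|$ that does not depend on $M$. So its $L^2$ norm is $O(1/M)$, uniformly.

For fixed $M$, the function $R\circ\mathrm{cl}_M$ is bounded and Lipschitz. We may therefore concatenate sufficiently accurate circuits for $H_1$ and $H_2$ and append this function as a gate. This proves the claim.

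*Step 2: vector operations.* The vector $x$ is computable because $[x]=K_=f_0$. Constants and $[e_1]=\phi_4$ are produced by gates that ignore their inputs.

The wires $K_=$ and $K_0$ fix $[z]$ for vectors and scalars, respectively. So Step 1 provides sums, and multiplication by computable scalars. For vectors $z,z'$, the definitions and Lemma 2(c) give
$$[Uz]=K_+[z],\quad[U^{\top}z]=K_-[z],\quad[\langle z,z'\rangle]=K_0([z][z']),\quad[z\odot z']=\sqrt2\,K_\odot([z][z']).$$
These operations therefore preserve computability. So does $Dz=U^\top z+\langle z,e_1\rangle e_1$. By the Weierstrass theorem, a fixed continuous function of a computable scalar is computable.

*Step 3: the map $F$.* Define
$$G(a_-,a,a_+,z)=a^{-2}\Bigl(a-\eta-\sqrt{(z-a_-^2-a^2-a_+^2)^+}\Bigr)^+$$
for $a>\eta$, and $G=0$ otherwise. This function is continuous. With $x_0=x_{J+1}=0$,
$$b_j=x_j^2\,G(x_{j-1},x_j,x_{j+1},|x|^2).$$
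Let $\tilde G$ be a polynomial within $\sigma$ of $G$ on $[-2,2]^3\times[0,4]$, and put
$$y_j=x_j\,\tilde G(x_{j-1},x_j,x_{j+1},|x|^2).$$
The vector $y$ is a fixed linear combination of terms, each a power of $|x|^2$ times a nonempty coordinatewise product of copies of $x$, $Ux$ and $U^\top x$. So $y$ is computable.

Moreover, $\sum_j|x_jy_j-b_j|\le4\sigma$. Hence $x\odot y$ and $\langle x,y\rangle$ are within $4\sigma$ of $b$ and $\rho$, uniformly. Since $\sigma$ is arbitrary, $b$ and $\rho$ are computable. By (2) and Step 2, so is $F(x)$.

Take a circuit for $[F(x)]$ with error at most $\eta/2$, and clip its last gate to $[-2,2]$. Since $|[F(x)]|\le\sqrt2$ pointwise, clipping does not increase the error. ∎

## Appendix B. Proof of Lemma 5

For $K_0$, take $k=\tau$.

For $K_\xi$, take the stated kernel. The function $\chi_\xi$ is $\pi4^J$-Lipschitz, and integration by parts gives $|\langle f,\phi_{4^J}\rangle|\le\mathrm{Lip}(f)/(2\pi4^J)$. All claims follow.

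For the other four wires, take
$$k(t,t')=\operatorname{Im}\prod_j\bigl(1+\mathrm i\tau\,\phi_{m_j}(t)\phi_{n_j}(t')\bigr).$$
The product has modulus at most $(1+4/J)^{J/2}\le e^2$, which proves (a). Differentiating gives $|\partial_tk|\le4\pi e^2\tau\sum_jm_j$, which proves (d).

Let $\Phi_T=\prod_{j\in T}\phi_{n_j}$ and $\Psi_T=\prod_{j\in T}\phi_{m_j}$. Expanding the product gives
$$k(t,t')=\sum_{|T|\text{ odd}}(-1)^{(|T|-1)/2}\,\tau^{|T|}\,\Psi_T(t)\Phi_T(t').$$
Both families are orthonormal by Lemma 2(a). The singletons contribute $\tau K$, and the remaining terms form an operator of norm at most $\tau^3$. This proves (b).

For (c), let $\tilde\Phi_T(t')=\int_0^{t'}\Phi_T$. By Lemma 2(a), these are orthogonal sine polynomials that vanish at $0$ and $1$. That lemma and the bound $m_j\le4n_j$ give
$$\|\tilde\Phi_T\|_2\le\frac{3}{4\pi n_{\max T}},\qquad|\Psi_T'|\le2^{|T|/2}\,2\pi\sum_{j\in T}m_j\le2^{|T|/2}\,\frac{32\pi}3\,n_{\max T}.$$
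Integrating by parts in $t'$ and applying Cauchy–Schwarz,
$$|(\mathsf kf)'(t)|\le\mathrm{Lip}(f)\Bigl(\sum_{|T|\text{ odd}}\tau^{2|T|}\,|\Psi'_T(t)|^2\,\|\tilde\Phi_T\|_2^2\Bigr)^{1/2}\le8\,\mathrm{Lip}(f)\,(1+2\tau^2)^{J/2}\le8e\,\mathrm{Lip}(f).$$
This proves (c). ∎

## References

- D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22, 2012.
- C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. *Conference on Learning Theory*, 2023.
- F. Dufour and T. Prieto-Rumeau. Approximation of discounted minimax Markov control problems and zero-sum Markov games using Hausdorff and Wasserstein distances. *Dynamic Games and Applications*, 9, 2019.
- G. Farina, A. Kontogiannis, I. Panageas and V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
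- A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28, 1964.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.
- K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research*, 62, 2005.
- M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.
- Y. Jin, V. Muthukumar and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. *Innovations in Theoretical Computer Science*, 2023.
- Y. Levy. Discounted stochastic games with no stationary Nash equilibrium: two examples. *Econometrica*, 81, 2013. Corrigendum with A. McLennan, *Econometrica*, 83, 2015.
- P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the American Mathematical Society*, 93, 1985.
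- A. McLennan and R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 70, 2010.
- A. S. Nowak. Existence of equilibrium stationary strategies in discounted noncooperative stochastic games with uncountable state space. *Journal of Optimization Theory and Applications*, 45, 1985.
- N. Saldi, G. Arslan and S. Yüksel. General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805, 2024.
- J. Subramanian, A. Sinha and A. Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. *Dynamic Games and Applications*, 13, 2023. arXiv:2110.02355.
- W. Whitt. Representation and approximation of noncooperative sequential games. *SIAM Journal on Control and Optimization*, 18, 1980.
- A. Zygmund. *Trigonometric Series*, second edition. Cambridge University Press, 1959.
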